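# First-Order Capacity of Multi-Layer Resistive Memories with Finite-Precision Two-Terminal Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a crossbar memory without selectors is known when every cell is an ideal switch. This paper determines it to first order when the cells are linear resistors with any on/off ratio, the wires are ideal, and a read measures the resistance between two wires to relative precision $\epsilon$ while the other wires float. For $N$ wires in a fixed number of layers of comparable size, the capacity as $\epsilon\to0$ and $\epsilon N\to\infty$ is $(\Phi+o(N/\epsilon))\log(\epsilon N)$ bits, where $\Phi$ is the value of an explicit quadratic program. For a single layer with $\epsilon N$ tending to a positive constant, the limiting number of bits per cell is found exactly. Both limits are attained by codes in which each data cell is read with one measurement and a fixed threshold.

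The converse extends to all connected resistor networks with $N$ terminals and effective resistances in $[2^{-N},2^N]$. As $\epsilon\to0$ and $\epsilon N\to\infty$, the shortest sketch giving all these resistances within $1\pm\epsilon$ has worst-case length $(\frac14+o(1))(N/\epsilon)\log(\epsilon N)$ bits.

**Index Terms:** Resistive memory, sneak paths, zero-error capacity, effective resistance, metric entropy.

## I. Introduction

A crossbar places one programmable resistor at each crossing of two wires, and several such layers can be stacked. The design is densest when the cells have no diodes or transistors to select them. A current driven between two wires then spreads through the whole array along "sneak paths," so each read depends on all of the stored data.

Rumsey, Draper, and Kschischang [1] counted the distinguishable states of a multi-layer device in the ideal limit, where the high resistance $H$ is infinite and the low resistance $L$ is zero. Their work extends the single-layer results of Sotiriadis [2] and of Cassuto *et al.* [3]. In that limit a read reveals only whether two wires are connected, and $N$ wires in layers of comparable size store about $N\log N$ bits. Finite conductances are left to future work in [1].

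A small example shows how much they matter. Take a $2\times2$ array with $H=\infty$ and three cells in the low state. The resistance across the fourth cell is $3L$ if that cell is high and $3L/4$ if it is low. The ideal model identifies these states, but a crude ohmmeter separates them. A perfect ohmmeter separates all states, because effective resistances determine conductances. The capacity of a physical array is therefore set by the precision $\epsilon$ of its reads.

Earlier work on non-ideal arrays includes statistical sneak-path channels [4], [5], line resistance in arrays with selectors [6], and constrained codes that remove short sneak paths [7] or limit row and column weights [8]. We know of no matching bounds over all codes for the full circuit of a selectorless array at finite precision.

The closest bounds come from graph sparsification, where the compression of effective resistances was studied in [9]. Jambulapati and Sidford [10] store all the resistances of a graph with polynomially bounded weights in $O((N/\epsilon)\operatorname{polylog}N)$ bits. Subgraphs of similar size are constructed in [11] and [12], the latter with $O((N/\epsilon)\log^{3.5}N)$ edges for unweighted graphs. Ding *et al.* [13] prove a lower bound of $\Omega(N/\epsilon)$ bits.

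Throughout, the cells are linear, the reads are two-terminal with the other wires floating, and $\epsilon\to0$. Devices have ideal wires and a fixed number of layers of comparable size. There are three contributions.

1. For $\epsilon N\to\infty$ we determine the capacity of multi-layer devices within $o((N/\epsilon)\log\epsilon N)$, for every ratio $H/L$. The proof also gives the exact leading constant for storing data in, and for sketching, arbitrary resistor networks of at most exponential dynamic range.
2. For $\epsilon N$ tending to a positive constant we determine the limiting information density of a single-layer device. It is one bit per cell up to $\epsilon N=4(H-L)/(H+L)$ and reaches zero at $\epsilon N=2(H-L)/L$.
3. We give codes that attain these limits with threshold decoding.

Section II sets up the model. Section III states the capacity theorems and proves their upper bounds. Section IV treats density. Section V gives the codes, which supply the lower bounds, and Section VI concludes.

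## II. Mathematical Background

### A. Devices and Measurements

An $\ell$-layer device has wire layers $V_0,\dots,V_\ell$ of sizes $n_0,\dots,n_\ell$. Their union $V$ has $N$ wires. A *cell* of layer $i$ is a pair $\{x,y\}$ with $x\in V_{i-1}$ and $y\in V_i$. We assume $0<L<H\le\infty$, choose units so that $1/L-1/H=1$, and put $g=L/(H-L)$.

**Definition 1 (State).** A state $w$ gives each cell the conductance $g$ (*off*) or $1+g$ (*on*). A *read* is a pair $q=\{u,v\}$ of distinct wires in any layers. Its value is the effective resistance $R_w(q)\in(0,\infty]$.

**Definition 2 (Capacity).** States $w,w'$ are *distinguishable* if $R_w(q)>(1+\epsilon)R_{w'}(q)$, or the reverse, for some read $q$. The capacity $C$ is the logarithm of the largest number of pairwise distinguishable states.

This is the zero-error capacity when any number of reads is allowed and the meter may report any value in $[R,(1+\epsilon)R]$. Logarithms are to base 2, and $x^+=\max(x,0)$.

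The measurements of [1] may involve sets of wires. In the ideal model they separate the same states as reads of single pairs. With finite conductances they can be stronger, and our upper bounds do not cover them.

A wire in $V_j$ has *leakage* $\lambda_j=g(n_{j-1}+n_{j+1})$, where $n_{-1}=n_{\ell+1}=0$.

**Definition 3 (Cell budget).** Let $c_i=(2/\epsilon-\lambda_{i-1}-\lambda_i)^+$, and define
$$\Phi=\min\Big\{\sum_{j=0}^{\ell}n_j\theta_j^2\;:\;\theta_{i-1}+\theta_i\ge\sqrt{c_i}\ \text{ for }1\le i\le\ell\Big\}.$$

By the Karush–Kuhn–Tucker conditions, a feasible $\theta$ is optimal exactly when there are $\mu_i\ge0$, with $\mu_0=\mu_{\ell+1}=0$, such that
$$n_j\theta_j=\mu_j+\mu_{j+1},\qquad \mu_i(\theta_{i-1}+\theta_i-\sqrt{c_i})=0.\tag{1}$$
Taking $\theta$ constant shows that $\Phi\le N/(2\epsilon)$.

All limits are taken along sequences in which $\epsilon\to0$ and $\epsilon N$ is bounded away from zero. Inequalities are asserted far enough along the sequence. For devices, $\ell$ is fixed and every $n_j\ge\nu N$ for a fixed $\nu>0$. We write
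$$\Lambda=(N/\epsilon)\log(2+\epsilon N).$$
Since $\log N\le\log(2+\epsilon N)+\log(1/\epsilon)$, we have
$$N\epsilon^{-4/5}\log N=o(\Lambda).\tag{2}$$

### B. Resistor Networks

We use standard facts about networks [15]. A network on $V$ has conductances $w_{xy}=w_{yx}\ge0$, with $w_{xx}=0$, and energy
$$\mathcal E_w(f)=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2.$$
If it is connected, then $R_w(\{u,v\})$ is the maximum of $(f(u)-f(v))^2/\mathcal E_w(f)$ over nonconstant $f$. It is also the least energy of a unit flow from $u$ to $v$. Internal nodes can be eliminated without changing the resistances between the remaining nodes.

Suppose a nonempty set $W$ is grounded. The Green function $G(x,y)$ is the potential at $x$ when unit current enters at $y$. It is symmetric and vanishes if either argument lies in $W$. Let $\pi_W(x,y)$ be the probability that the network's random walk from $x$ visits $y$ strictly before it visits $W$. Then
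$$G(x,y)=\pi_W(x,y)G(y,y),\qquad 0\le G(x,y)\le\min\{G(x,x),G(y,y)\}.\tag{3}$$

## III. Counting Distinguishable Arrays

### A. Multi-layer Device Capacity

**Theorem 4.** *Fix $\ell$ and $\nu>0$, and suppose every $n_j\ge\nu N$. If $\epsilon\to0$ and $\epsilon N\to\infty$, then, uniformly in $g\ge0$,*
$$C=\big(\Phi+o(N/\epsilon)\big)\log(\epsilon N).$$
*If $g\ge2^{-N}$, the same formula holds when cells may take any conductance in $[g,1+g]$.*

Under this condition on $g$, multi-level cells add nothing at first order.

**Corollary 5.** *For a single layer, $\Phi=n_0n_1\big(2/(\epsilon N)-g\big)^+$. If $g=0$ and every $n_j=n$, then under the hypotheses of Theorem 4,*
$$C=(1+o(1))\,\frac{n\log(\epsilon n)}{2\epsilon}\times\begin{cases}\ell+1,&\ell\text{ odd},\\[2pt] \ell(\ell+2)/(\ell+1),&\ell\text{ even}.\end{cases}$$

*Proof.* For $\ell=1$, Cauchy–Schwarz gives $\Phi=c_1n_0n_1/N$. For the second claim put $c=2/\epsilon$. If $\ell$ is odd, the constraints with odd $i$ involve disjoint pairs of variables, so $\theta_j=\sqrt c/2$ is optimal. If $\ell=2k$, then (1) is satisfied by
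$$\theta=\tfrac{\sqrt c}{\ell+1}(k,k+1,k,\dots,k+1,k),\qquad(\mu_1,\dots,\mu_\ell)=\tfrac{n\sqrt c}{\ell+1}(k,1,k-1,2,\dots,1,k).\qquad\blacksquare$$

The next theorem allows any linear resistive architecture, including hidden layers and resistive wires. At first order, none stores more per terminal than a square binary crossbar with $H=\infty$.

**Theorem 6.** *Consider all connected resistor networks with $N$ labeled terminals, any number of internal nodes, and all terminal-to-terminal resistances in $[2^{-N},2^N]$. Let $\epsilon\to0$ and $\epsilon N\to\infty$.*

*(a) The largest family of pairwise distinguishable networks has logarithmic size $(\frac12+o(1))(N/\epsilon)\log(\epsilon N)$.*

*(b) The least worst-case length of a bit string from which all these resistances can be recovered within a factor $1\pm\epsilon$ is $(\frac14+o(1))(N/\epsilon)\log(\epsilon N)$.*

*Both lower bounds hold already for unweighted graphs on $N$ vertices.*

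The formula has a simple interpretation. In a well-connected array, the resistance between wires of total conductance $\Delta$ and $\Delta'$ is about $1/\Delta+1/\Delta'$ [14]. With these totals held fixed, the cell joining the wires changes the resistance by a fraction $2/(\Delta+\Delta')$. A cell of layer $i$ is therefore visible when its two wires together carry fewer than $c_i$ on-cells. There is room for $\Phi$ visible on-cells, and the position of each carries about $\log(\epsilon N)$ bits.

The converse must also handle patterns to which this approximation does not apply, and cells that are invisible singly but visible together. We do so by dividing all networks into few classes, each containing no distinguishable pair.

### B. Reference Networks and Grounding

Let $\mathcal W$ be a family of connected networks on $V$ whose resistances, taken together, meet at most $N^2$ intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$. We treat two cases at once.

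- In the *general case*, $\mathcal W$ is the family of Theorem 6 with internal nodes eliminated. We set $w^0=0$.
- In the *device case*, $\mathcal W$ is either family of states in Theorem 4, with $g>0$. We let $w^0$ be the all-off state.

In both cases $w\ge w^0$, and we write $\lambda_x=\sum_yw^0_{xy}$.

To check the condition on resistances for devices, let $w_*$ be the largest value for which $u$ and $v$ are joined by a path of conductances at least $w_*$. Then $1/(N^2w_*)\le R_w(\{u,v\})\le N/w_*$. This gives $O(\log N)$ intervals for binary cells and $O(N)$ for multi-level cells.

Assuming $g>0$ loses nothing in an upper bound. A code for $g=0$ remains a code for all sufficiently small $g>0$, because the inequality in Definition 2 is strict. Moreover, $\Phi$ is nonincreasing in $g$.

Fix $\tau\in(0,1/20)$, which will tend to zero last, and put
$$\alpha=\tau^4,\quad B=\frac6{\alpha^2},\quad\gamma=\frac{\tau^4}{B^2},\quad D=\frac B\gamma,\quad K=\frac{4B}{\gamma^2},\quad\eta=\epsilon^{2/5},\quad\epsilon'=(1-10\tau)\epsilon.$$
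The first five of these are constants. Implied constants may depend on $\tau$.

**Lemma 7.** *The family $\mathcal W$ can be divided into $2^{o(\Lambda)}$ groups, each with a connected reference network whose energy $\tilde{\mathcal E}$ satisfies $(1-\eta)\tilde{\mathcal E}\le\mathcal E_w\le(1+\eta)\tilde{\mathcal E}$ for every $w$ in the group.*

*Proof.* See Appendix A. ∎

Grounding a small fraction of the wires makes any network local, in the following sense. This grounding is a step in the analysis and is not applied to the device. Random terminals were used to shorten random walks in [17].

**Lemma 8.** *Every connected network on $N>3/\alpha$ wires has a nonempty set $W$, with $|W|\le4\alpha N$, whose Green function satisfies*
$$\sum_{y\notin W}\frac{G(x,y)}{\min\{G(x,x),G(y,y)\}}\le B\qquad\text{for all }x\notin W.$$

*Proof.* Put each wire in $W_0$ independently with probability $\alpha$. The sum $\sum_y\pi_{W_0}(x,y)$ is the expected number of distinct wires that the walk from $x$ visits before $W_0$. The first $j$ distinct wires of a fixed trajectory avoid $W_0$ with probability $(1-\alpha)^j$, so this sum has mean at most $1/\alpha$.

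By Markov's inequality, some $W_0$ has $|W_0|\le3\alpha N$ and $\sum_{x,y}\pi_{W_0}(x,y)\le3N/\alpha$. It is nonempty, since otherwise the sum would be $N^2$.

Form $W$ by adding every $x$ with $\sum_y(\pi_{W_0}(x,y)+\pi_{W_0}(y,x))>B$. There are at most $\alpha N$ such wires, and $\pi_W\le\pi_{W_0}$. By (3), the summand in the lemma equals $\max\{\pi_W(x,y),\pi_W(y,x)\}$. ∎

### C. The Signal in a Read

Fix a group and apply Lemma 8 to its reference network. Let $\tilde R$ denote the resistances of the ungrounded reference. For $x,y\notin W$, put
$$r_x=G(x,x),\qquad\hat G(x,y)=G(x,y)/\sqrt{r_xr_y},\qquad I(x)=\{y\notin W:\hat G(x,y)>\gamma\}.$$
The entries of $\hat G$ lie in $[0,1]$, and its row sums are at most $B$.

Call $x,y\notin W$ *close* if $G(x,y)>\gamma\min(r_x,r_y)$. Each $x\notin W$ is close to at most $D$ wires, including itself and all of $I(x)$. Wires in $W$ are close to none.

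A read $q=\{u,v\}$ is *remote* if $u,v\notin W$ and no wire is close to both. Shorting $W$ cannot increase resistance, so a remote read satisfies
$$\tilde R(q)\ge r_u+r_v-2G(u,v)\ge(1-\gamma)(r_u+r_v).\tag{4}$$
For such a read, $I(u)$ and $I(v)$ are disjoint. Let $\mathcal N(q)$ be the set of pairs $\{x,y\}$ with $x\in I(u)$ and $y\in I(v)$. It has at most $D^2$ members, and each pair belongs to at most $D^2$ such sets.

Everything so far depends only on the group. For a member $w$, let $z_{xy}=w_{xy}-w^0_{xy}$ if $x,y\notin W$ are not close, and let $z_{xy}=0$ otherwise. Define
$$d_x=\sum_yz_{xy},\qquad t_{xy}=\frac{z_{xy}}{d_x+d_y},\qquad s_{xy}=\frac{2z_{xy}}{d_x+d_y+\lambda_x+\lambda_y}\le2t_{xy},$$
with $s_{xy}=t_{xy}=0$ when $z_{xy}=0$. The *signal* of a remote read is
$$S_w(q)=\sum_{x\in I(u)}\sum_{y\in I(v)}\frac{2z_{xy}G(u,x)G(v,y)}{\tilde R(q)}.\tag{5}$$
All other reads have signal zero.

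**Lemma 9.** *We have $r_xd_x\le2$ for $x\notin W$. The $(x,y)$ term of (5) lies in $[0,(1+\tau)s_{xy}]$.*

*Proof.* The function $G(\cdot,x)$ has reference energy $r_x$, so its energy in $w$ is at most $(1+\eta)r_x$. It falls by at least $(1-\gamma)r_x$ from $x$ to any wire not close to $x$. The conductance from $x$ to such wires is at least $(1-o(1))(d_x+\lambda_x)$. Indeed, in the device case the close wires account for at most $gD$ of the leakage $\lambda_x\ge g\nu N$. Hence
$$r_x(d_x+\lambda_x)\le(1+o(1))(1-\gamma)^{-2}.\tag{6}$$
This proves the first claim. Using (3) twice gives
$$\frac{G(u,x)G(v,y)}{r_u+r_v}\le\frac1{1/G(u,x)+1/G(v,y)}\le\frac1{1/r_x+1/r_y}.$$
By (4) and (6), the term is at most $(1+o(1))(1-\gamma)^{-3}s_{xy}\le(1+\tau)s_{xy}$. ∎

The next lemma says that everything in a read except its signal can be described at negligible cost.

**Lemma 10.** *Each group can be divided into at most $2^{(32\tau\log(2/\tau)+o(1))\Lambda}$ classes with the following property. If $w,w'$ lie in one class and $|S_w(q)-S_{w'}(q)|\le(1-9\tau)\epsilon$ for every $q$, then they are not distinguishable.*

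*Proof.* See Appendix B. ∎

Two further facts let us count large signals.

**Lemma 11.** *In the device case, suppose $x\notin W$ has total conductance $\Delta_x=\sum_yw_{xy}\ge K(1+g)$. Then $I(x)=\{x\}$.*

*Proof.* Every conductance is at most $1+g$, so Lemma 8 gives
$$(1+\eta)r_x\ge\sum_yw_{xy}(r_x-G(x,y))^2\ge r_x^2\big(\Delta_x-2(1+g)B\big).$$
Take $y\notin W$ with $y\ne x$. The function $G(\cdot,x)-G(\cdot,y)G(x,y)/r_y$ has reference energy $r_x(1-\hat G(x,y)^2)$. Its reference-energy inner product with the indicator of $x$ is 1, and that indicator has reference energy at most $\Delta_x/(1-\eta)$. By Cauchy–Schwarz,
$$1-\hat G(x,y)^2\ge\frac{1-\eta}{r_x\Delta_x}\ge\frac{1-\eta}{1+\eta}\Big(1-\frac{2B}K\Big).$$
Thus $\hat G(x,y)^2\le2\eta+\gamma^2/2<\gamma^2$. ∎

**Lemma 12.** *Summed over unordered pairs, $\sum_es_e\le N/2$. In the device case, put $m^*=\Phi+11\tau N/\epsilon$. Then:*

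*(a) At most $m^*$ cells have $s_e\ge\epsilon'$.*

*(b) If $g\epsilon N\le\tau$, any family of disjoint sets of pairs, each with $\sum s_e\ge\epsilon'$, has at most $m^*$ members.*

*Proof.* For real numbers $\theta_x$ and a pair with $z_{xy}>0$, Cauchy–Schwarz gives
$$(\theta_x+\theta_y)^2t_{xy}\le z_{xy}\big(\theta_x^2/d_x+\theta_y^2/d_y\big).$$
The right sides sum to at most $\sum_x\theta_x^2$. Taking $\theta_x=1/2$ yields $\sum t_e\le N/4$, which proves the first claim.

Write $c_e=c_i$ for a cell of layer $i$. The optimizer in Definition 3 yields $\sum c_et_e\le\Phi$. Therefore
$$\sum_e(c_e+41\tau/\epsilon)\,t_e\le m^*.\tag{7}$$
Since $2/\epsilon'\le(2+40\tau)/\epsilon$, every cell $e=\{x,y\}$ satisfies
$$2/\epsilon'-\lambda_x-\lambda_y\le c_e+40\tau/\epsilon.$$

If $s_e\ge\epsilon'$, then $z_e\le1$ implies $(2/\epsilon'-\lambda_x-\lambda_y)t_e\ge1$. Each such cell contributes at least 1 to (7), proving (a).

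In (b), $\lambda_x+\lambda_y\le gN\le\tau/\epsilon$, so every coefficient in (7) is at least $2/\epsilon'$. Each set has $\sum t_e\ge\epsilon'/2$ and therefore contributes at least 1. ∎

### D. Capacity Asymptotics

*Proof of Theorem 4.* The lower bound is proved in Section V-B. For the upper bound, fix a class from Lemma 10 and a member $w$.

Call a remote read *heavy* if $\sum_{e\in\mathcal N(q)}s_e\ge\epsilon'$. Choose a maximal family $\mathcal F$ of heavy reads whose sets $\mathcal N(q)$ are disjoint. By Lemma 12, $|\mathcal F|\le N/(2\epsilon')$.

In the device case we also have $|\mathcal F|\le m^*$. If $g\epsilon N\le\tau$, this is Lemma 12(b). Otherwise $\Delta_x/(1+g)\ge g\nu N/(1+g)\to\infty$ for every wire. Lemma 11 then gives $\mathcal N(q)=\{q\}$, and Lemma 12(a) applies.

*Mark* every remote read whose set $\mathcal N(q)$ meets that of a member of $\mathcal F$. There are at most $D^4|\mathcal F|=O(N/\epsilon)$ marked reads, and by maximality they include all heavy reads. Record $\mathcal F$, together with the integer $\lfloor S_w(q)/(\tau\epsilon)\rfloor$ for each marked $q$.

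By Lemmas 9 and 12, $\sum_qS_w(q)\le D^2N$, so the recorded integers have sum $O(N/\epsilon)$. There are at most $2^{j+k}$ lists of $j$ nonnegative integers with sum at most $k$. The integers therefore cost $O(N/\epsilon)=o(\Lambda)$ bits. The family $\mathcal F$ costs at most
$$m^*\log(\mathrm eN^2/m^*)=m^*\log(\epsilon N)+o(\Lambda)$$
bits.

Suppose two members of the class have the same record. Their signals differ by at most $\tau\epsilon$ on marked reads. On every other read, both signals lie in $[0,(1+\tau)\epsilon']$, an interval of length at most $(1-9\tau)\epsilon$. By Lemma 10 they are not distinguishable. Counting groups, classes, and records gives
$$C\le\Phi\log(\epsilon N)+\big(11\tau+32\tau\log(2/\tau)+o(1)\big)\Lambda.$$
Now let $\tau\to0$. ∎

*Proof of Theorem 6.* The preceding argument, with $N/(2\epsilon')$ in place of $m^*$, divides all the networks into $2^{(1/2+o(1))\Lambda}$ sets containing no distinguishable pair. For the lower bound, use the code of Section V-B with $\ell=1$, $g=0$, and $n_0=\lfloor N/2\rfloor$. Attach each unused wire to a fixed used wire by a unit resistor. The graphs become connected, and the resistances between used wires do not change. This proves (a).

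A set of networks can share one sketch exactly when their resistances agree, read by read, within the factor $(1+\epsilon)/(1-\epsilon)$. In that event, $1+\epsilon$ times the infimum is a valid answer for all of them. Applying the partition and the code above at precision $2\epsilon/(1-\epsilon)$ proves (b). ∎

## IV. Density Optimization

### A. Density of Single-Layer Devices

By Theorem 4, the number of bits per cell tends to zero when $\epsilon N\to\infty$. We now treat the range in which it can remain positive. Let $h$ be the binary entropy function.

**Theorem 13.** *Consider single-layer devices with binary cells, fixed $g\ge0$, and $n_0,n_1\ge\nu N$. If $\epsilon\to0$ and $\epsilon N\to\beta\in(0,\infty)$, then*
$$\frac C{n_0n_1}\longrightarrow h\Big(\min\Big\{\frac12,\Big(\frac2\beta-g\Big)^+\Big\}\Big).$$

*Proof.* The lower bound is proved in Section V-C. For the upper bound, fix a class from Lemma 10. Call a wire *light* if it has fewer than $K$ on-cells. Record the light wires and all their on-cells, at a cost of $O(N\log N)$ bits. Also record the set $\mathcal F$ of cells with $s_e\ge\epsilon'$. By Lemma 12(a), $|\mathcal F|\le m^*$.

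Consider a term of (5) with $x\ne u$. Then $u\in I(x)$, so $x$ is light by Lemma 11, and the record determines the term. The same holds if $y\ne v$.

Only the term $(x,y)=(u,v)$ remains. If $q\in\mathcal F$, it is determined because $z_{uv}=1$. Otherwise it lies in $[0,(1+\tau)\epsilon']$. Two states in the class with the same record are therefore not distinguishable, and
$$C\le n_0n_1\,h\Big(\min\Big\{\frac12,\frac{m^*}{n_0n_1}\Big\}\Big)+\big(32\tau\log(2/\tau)+o(1)\big)\Lambda.$$
Both $\Lambda$ and $N/\epsilon$ are at most a constant times $n_0n_1$, with the constant independent of $\tau$. Substitute the value of $\Phi$ from Corollary 5 and let $\tau\to0$. ∎

The limit equals 1 exactly when $\beta\le4(H-L)/(H+L)$. It equals 0 exactly when $\beta\ge2(H-L)/L$.

### B. Tiling Isolated Arrays

In the area model of [1], an $n\times n$ tile with an ideal isolating diode of area $\delta$ on each wire occupies area $n^2+2\delta n$. The best single-layer density found there for ideal switches is asymptotic to $(\log\delta)/\delta$ for large $\delta$. For square tiles read with finite precision, $\epsilon\delta$ takes over the role of $\delta$.

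**Corollary 14.** *For square single-layer tiles with $g=0$, as $\epsilon\to0$ and $\epsilon\delta\to\infty$,*
$$\sup_n\frac C{n^2+2\delta n}=(1+o(1))\frac{\log(\epsilon\delta)}{2\epsilon\delta}.$$

*Proof.* Put $x=\epsilon n$ and $y=\epsilon\delta$. If $x\le\sqrt{\log y}$, then $C\le n^2$ bounds the density by $x/(2y)$, which is of lower order.

Otherwise Corollary 5 gives density $(1+o(1))(\log x)/(x+2y)$. Since $\log x\le\log y+(x/y)\log\mathrm e$, this is at most $(1+o(1))(\log y)/(2y)$. The choice $n=\lceil\delta/\log y\rceil$ attains the bound. ∎

## V. Encoding Schemes

The codes in this section contain many sneak paths. They make the total sneak current almost independent of the data, so that a fixed threshold can allow for it. The use of resistance to detect an edge in a random graph appears in [13]. To obtain the exact constant, we need constant row and column weights and an expansion accurate to second order.

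### A. Threshold Decoding

A *block* in layer $i$ consists of sets $U\subseteq V_{i-1}$ and $U'\subseteq V_i$, together with weights $a$ and $b$. Its patterns are the 0–1 matrices $\mathbf A$ on $U\times U'$ with $b$ ones in each row and $a$ in each column. Ones represent on-cells. With $\mathbf J$ the all-ones matrix, put
$$p=b/|U'|,\qquad M=\mathbf A-p\mathbf J,\qquad\Delta=b+\lambda_{i-1},\qquad\Delta'=a+\lambda_i.$$

**Lemma 15.** *Take at most $\ell$ blocks on disjoint sets of wires, with all other cells off. Suppose each block has $a,b=\Theta(1/\epsilon)$ and $\Delta+\Delta'\le(2-\kappa)/\epsilon$, for a fixed $\kappa>0$. Allow only patterns with operator norm $\|M\|\le\sigma/\epsilon$, where $\sigma\to0$. Then each block has a threshold, independent of the patterns, such that one read across any of its cells determines that cell's state.*

*Proof.* Partition the wires into the two sides of each block and the unused part of each $V_j$. The Laplacian $\mathcal L$ of the device preserves the space of functions constant on each part. Its action on that space does not depend on the patterns.

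Fix a block. The Laplacian also preserves the functions supported on $U\cup U'$ that sum to zero on each side. On these it acts as
$$\begin{pmatrix}\Delta I&-M\\-M^\top&\Delta'I\end{pmatrix}.$$

For $u\in U$ and $v\in U'$, write $1_u-1_v=\chi+(x,-y)$, where
$$\chi=\frac{1_U}{|U|}-\frac{1_{U'}}{|U'|},\qquad x=1_u-\frac{1_U}{|U|},\qquad y=1_v-\frac{1_{U'}}{|U'|}.$$
Put
$$\phi=\Big(\frac x{\sqrt\Delta},-\frac y{\sqrt{\Delta'}}\Big),\qquad Q=\frac1{\sqrt{\Delta\Delta'}}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Then $\|Q\|=O(\sigma)$. Spreading a unit flow evenly over the block's on-cells shows that $\chi$ is in the range of $\mathcal L$ and that $\chi^\top\mathcal L^+\chi\le1/(b|U|)=o(\epsilon)$. Consequently,
$$R_w(\{u,v\})=\chi^\top\mathcal L^+\chi+|\phi|^2+\phi^\top Q\phi+(Q\phi)^\top(I-Q)^{-1}Q\phi.$$

The rows and columns of $M$ sum to zero, so
$$\phi^\top Q\phi=-\frac{2(\mathbf A_{uv}-p)}{\Delta\Delta'},\qquad|Q\phi|^2=\frac{(1-p)(a/\Delta'+b/\Delta)}{\Delta\Delta'}\le\frac2{\Delta\Delta'}.$$
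The quantities $\chi^\top\mathcal L^+\chi$, $|\phi|^2$, and $|Q\phi|^2$ are independent of $u$, $v$, and the patterns. Hence, uniformly,
$$R_w(\{u,v\})=R^*-\frac{2\mathbf A_{uv}+o(1)}{\Delta\Delta'}$$
for a number $R^*$ that is likewise independent. Moreover $R^*\le(1+o(1))(1/\Delta+1/\Delta')$, so $\epsilon R^*\le(2-\kappa+o(1))/(\Delta\Delta')$.

An on-cell therefore reads at most $R^*-(\kappa-o(1))/(\Delta\Delta')$, even after multiplication by $1+\epsilon$. An off-cell reads at least $R^*-o(1)/(\Delta\Delta')$. The threshold $R^*-\kappa/(2\Delta\Delta')$ separates them. ∎

### B. Multi-layer Permutation Encoding Scheme

Here the data is a list of permutations. The following lemma shows that almost every list is allowed.

**Lemma 16.** *Let $\mathbf A$ be an $a\times b$ array of independent uniform $k\times k$ permutation matrices, and let $d=a+b$. As $d\to\infty$, uniformly in $k$, with probability tending to 1 we have $\|\mathbf A-\mathbf J/k\|\le6d^{5/6}$.*

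*Proof.* See Appendix C. ∎

Assume the hypotheses of Theorem 4. Fix $\tau\in(0,1)$, and take $\theta$ and $\mu$ from (1). For each layer with $\mu_i>0$, define
$$m_i=\frac{\mu_i}{\theta_{i-1}},\qquad m_i'=\frac{\mu_i}{\theta_i},\qquad E_i=\frac{c_im_im_i'}{m_i+m_i'}=\mu_i\sqrt{c_i}.$$
Set all three to zero when $\mu_i=0$. By (1),
$$m_j'+m_{j+1}\le n_j,\qquad\sum_iE_i=\sum_i\mu_i(\theta_{i-1}+\theta_i)=\Phi.$$

Discard the layers with $E_i<\tau N/\epsilon$. Each remaining layer has $c_i\ge\tau/\epsilon$ and $m_i,m_i'\ge\tau N/2$. Starting from the all-off state, encode in each remaining layer as follows.

1. Set $k=\lceil(1+\tau)(m_i+m_i')/c_i\rceil$, $a=\lfloor m_i/k\rfloor$, and $b=\lfloor m_i'/k\rfloor$.
2. Reserve $ak$ wires of $V_{i-1}$ and $bk$ wires of $V_i$, disjoint from those reserved for other layers.
3. Write on them any $a\times b$ array of permutation matrices that satisfies the bound of Lemma 16.

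Here $k=\Theta(\epsilon N)\to\infty$ and $a,b=\Theta(1/\epsilon)$. Also
$$\Delta+\Delta'\le\frac{c_i}{1+\tau}+\frac2\epsilon-c_i\le\frac{2-\tau^2/2}\epsilon.$$
Lemma 15 applies, so every permutation can be read back. The number of bits stored in layer $i$ is
$$ab\log k!-o(1)=(1-o(1))\frac{E_i}{1+\tau}\log(\epsilon N).$$
The total is at least $(1-o(1))(\Phi-\ell\tau N/\epsilon)\log(\epsilon N)/(1+\tau)$. Letting $\tau\to0$ proves the lower bound in Theorem 4.

### C. Single-layer Encoding at Positive Density

Assume the hypotheses of Theorem 13, with $2/\beta>g$; otherwise the lower bound is zero. Fix integers $j$ and $k$ such that $p=j/k$ satisfies $0<p<\min\{1/2,\,2/\beta-g\}$. Let $\mathcal T$ be the set of $k^2\times k$ binary matrices with $j$ ones in each row and $jk$ in each column.

Among the $k\times k$ binary matrices with $j$ ones per row, at least $\binom kj^k(k+1)^{-k}$ share one vector of column sums. Choose $k$ of these with repetition, shift the columns of the $i$th cyclically by $i$, and stack them. Distinct choices give distinct members of $\mathcal T$, so
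$$k^{-3}\log|\mathcal T|\ge h(p)-\frac{2\log(k+1)}k.$$

Encode by filling a $\lfloor n_0/k^2\rfloor\times\lfloor n_1/k\rfloor$ array with members of $\mathcal T$. If they are chosen independently and uniformly, the entries of $M$ have mean zero and are independent between tiles. In
$$\mathbb E\operatorname{tr}(MM^\top)^2=\sum_{u,u',v,v'}\mathbb E\,M_{uv}M_{u'v}M_{u'v'}M_{uv'},$$
a term vanishes unless $u,u'$ share a row of tiles or $v,v'$ share a column of tiles. The sum is thus $O(N^3)$, and at least half of the patterns have $\|M\|=O(N^{3/4})=o(1/\epsilon)$. Keep those patterns.

Since $\Delta+\Delta'\le(p+g)N$ and $(p+g)\beta<2$, Lemma 15 applies. Letting $k\to\infty$ and $p\to\min\{1/2,\,2/\beta-g\}$ proves the lower bound in Theorem 13.

## VI. Conclusions and Future Work

In the regimes studied, the first-order capacity under two-terminal reads is the information in the positions of the on-cells that are individually visible. Joint decoding of all reads gains nothing at this order over threshold decoding of a suitable code.

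The results are asymptotic, and the constants in the converse are too large to give useful bounds at practical sizes. We have not determined the multi-layer density for bounded $\epsilon N$, the capacity at extreme aspect ratios, or the lower-order capacity when $\Phi=o(N/\epsilon)$. Efficient deterministic encoders also remain to be constructed.

Reads that drive many wires at once obey a different law. Approximating the energy of every voltage pattern requires on the order of $(N/\epsilon^2)\log N$ bits when $\epsilon N^{1/4}\to\infty$ [16], [18]. The leading constant for such reads is a natural next question.

## Appendix A: Proof of Lemma 7

Batson, Spielman, and Srivastava [16] prove that, for every network $w$ on $N$ nodes and $0<\zeta<1$, there is a network $w'$ with $O(N/\zeta^2)$ nonzero conductances such that $(1-\zeta)\mathcal E_w\le\mathcal E_{w'}\le(1+\zeta)\mathcal E_w$. Apply this with $\zeta=\eta/4$.

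For each edge $e$ of $w'$, choose the integer $k_e$ with $2^{k_e}\le1/R_w(e)<2^{k_e+1}$. Round $w'_e$ up to a multiple of $2^{k_e}/N^4$, and take the result as the reference.

For $e=\{x,y\}$ we have $(f(x)-f(y))^2\le R_w(e)\mathcal E_w(f)$. Rounding therefore adds at most $\mathcal E_w/N^2\le(\eta/4)\mathcal E_w$ to the energy. Thus $(1-\eta/2)\mathcal E_w\le\tilde{\mathcal E}\le(1+\eta/2)\mathcal E_w$, which implies the required inequalities.

We also have $w'_e\le1/R_{w'}(e)\le2/R_w(e)$, so the integer multiplier is $O(N^4)$. By the assumption on $\mathcal W$, there are $O(N^2)$ possible values of $k_e$. Each edge is described by $O(\log N)$ bits, and the reference by $O(N\eta^{-2}\log N)$ bits. This is $o(\Lambda)$ by (2). Group together the networks with the same reference. ∎

## Appendix B: Proof of Lemma 10

A *$\xi$-net* for a family of functions is a set of functions containing one within uniform distance $\xi$ of each member. We need two standard covering arguments: the perceptron argument (see [20]) and Maurey's sampling argument (see [19]). Put $\psi(k)=\binom{2N^2+k}k$.

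**Lemma 17.** *Fix at most $N^2$ vectors $T_q$ of norm at most $t$ in a Euclidean space, and consider the functions $q\mapsto\langle Y,T_q\rangle$.*

*(a) Those with $|Y|\le r$ have a $\xi$-net of size at most $\psi(\lceil r^2t^2/\xi^2\rceil)$.*

*(b) Fix at most $N^2$ vectors $M_e$. Those with $Y=\sum y_eM_e$, where $y_e\ge0$ and $\sum y_e|M_e|\le\mu$, have a $\xi$-net of size at most $\psi(\lceil t\mu/\xi\rceil)^2$.*

*Proof.* (a) Start with $Y'=0$. While some $q$ has $|\langle Y-Y',T_q\rangle|>\xi$, add $\pm(\xi/t^2)T_q$ to $Y'$, using the sign of this inner product. Each step reduces $|Y-Y'|^2$ by at least $\xi^2/t^2$. The final $Y'$ is determined by a multiset of at most $r^2t^2/\xi^2$ signed indices.

(b) Draw $\mu M_e/|M_e|$ with probability $y_e|M_e|/\mu$, and zero with the remaining probability. The average of $k=\lceil t\mu/\xi\rceil$ independent draws has mean squared distance at most $\mu^2/k$ from $Y$. So one of at most $\psi(k)$ fixed averages is within $\mu/\sqrt k$ of $Y$. Apply (a) to the difference. ∎

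From $\log\psi(k)\le k\log(\mathrm e(1+2N^2/k))$ we obtain
$$\log\psi(\lceil8\tau N/\epsilon\rceil)\le\big(8\tau\log(2/\tau)+o(1)\big)\Lambda.\tag{8}$$
In particular, $\log\psi(k)=o(\Lambda)$ whenever $k=o(N/\epsilon)$.

*Proof of Lemma 10.* Let $\mathcal H$ be the space of functions on $V$ modulo constants, with the inner product given by $\tilde{\mathcal E}$. Transposes, traces, and Frobenius norms below refer to this inner product.

For $q=\{u,v\}$, let $\mathbf b_q\in\mathcal H$ represent the functional $f\mapsto f(u)-f(v)$. Then $|\mathbf b_q|^2=\tilde R(q)$. Put $\mathbf p_q=\mathbf b_q/|\mathbf b_q|$ and
$$\Gamma=\sum_ew_e\mathbf b_e\mathbf b_e^\top=I+X.$$
The operator $\Gamma$ represents $\mathcal E_w$, so $\|X\|\le\eta$, and
$$F_w(q):=R_w(q)/\tilde R(q)=\langle\mathbf p_q,\Gamma^{-1}\mathbf p_q\rangle\ge1/(1+\eta).$$

We will write
$$F_w=2+f_1-f_2-f_3-f_4-S_w\tag{9}$$
and find a $\xi$-net for each $f_i$, where $\xi=\tau\epsilon$. The nets will depend only on the group.

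*1) The nonlinear part.* As in [10], we linearize the inverse about a coarse sparsifier:
$$\Gamma^{-1}=2I-\Gamma+X^2\Gamma^{-1}.$$
Let $f_1(q)=\langle\mathbf p_q,X^2\Gamma^{-1}\mathbf p_q\rangle$. The squared Frobenius norm of $X^2\Gamma^{-1}$ is at most $4\eta^4N$. Apply Lemma 17(a) with the unit vectors $T_q=\mathbf p_q\mathbf p_q^\top$. Since $4\eta^4N/\xi^2=O(N\epsilon^{-2/5})$, the net costs $o(\Lambda)$ bits.

*2) The effect of grounding.* Let $P$ be the orthogonal projection onto the functions constant on $W$. The complementary projection $P^\perp$ has rank at most $4\alpha N$. Let $f_2(q)=\langle\mathbf p_q,(\Gamma-P\Gamma P)\mathbf p_q\rangle$.

We have $\Gamma-P\Gamma P=\sum w_eM_e$, where $M_e=\mathbf b_e\mathbf b_e^\top-(P\mathbf b_e)(P\mathbf b_e)^\top$ has Frobenius norm at most $2|\mathbf b_e||P^\perp\mathbf b_e|$. By Cauchy–Schwarz,
$$\sum_ew_e|M_e|\le2\sqrt{\operatorname{tr}\Gamma\cdot\operatorname{tr}(P^\perp\Gamma)}\le8\tau^2N.$$
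By Lemma 17(b) and (8), a net for $f_2$ costs at most $(16\tau\log(2/\tau)+o(1))\Lambda$ bits.

*3) The local part.* Let $\mathbf a_x=G(\cdot,x)$, which is zero for $x\in W$. Then $P\mathbf b_{\{x,y\}}=\mathbf a_x-\mathbf a_y$ and $\langle\mathbf a_x,\mathbf a_y\rangle=G(x,y)$. Expanding gives
$$P\Gamma P=\Gamma_0-Z,\qquad Z=\sum_{(x,y)}z_{xy}\mathbf a_x\mathbf a_y^\top,$$
where the sum is over ordered pairs.

The operator $\Gamma_0$ lies in a fixed space of dimension at most $DN+1$. This space is spanned by the operators $\mathbf a_x\mathbf a_y^\top+\mathbf a_y\mathbf a_x^\top$ for close $x,y$, including $x=y$, and by the single operator $\sum w^0_{xy}\mathbf a_x\mathbf a_y^\top$, summed over ordered pairs that are not close.

Write $Z_{uv}=\langle\mathbf a_u,Z\mathbf a_v\rangle$. Then
$$\langle\mathbf p_q,P\Gamma P\mathbf p_q\rangle=\langle\mathbf p_q,\Gamma_0\mathbf p_q\rangle-\frac{Z_{uu}+Z_{vv}}{\tilde R(q)}+\frac{2Z_{uv}}{\tilde R(q)}.\tag{10}$$
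Let $\bar S(q)$ be the last term if $q$ is remote, and zero otherwise. Define $f_3$ as the left side of (10) minus $\bar S$.

The last term of (10) vanishes when $q$ meets $W$, and at most $D^2N$ other reads fail to be remote. Hence $f_3$ lies in a fixed space of dimension at most $(DN+1)+N+D^2N=O(N)$.

To bound $f_3$, put $\hat z_{xy}=z_{xy}\sqrt{r_xr_y}$ and $\omega_q=2\sqrt{r_ur_v}/\tilde R(q)$. For remote $q$,
$$\bar S(q)=\omega_q\sum_{x,y\notin W}\hat z_{xy}\hat G(u,x)\hat G(v,y).\tag{11}$$
Here $\omega_q\le2$ by (4), and $\sum_{x,y}\hat z_{xy}\le\sum_xr_xd_x\le2N$ by Lemma 9. Thus $0\le\bar S\le4N$ and $|f_3|\le4N+2$.

A ball of radius $r$ in a $k$-dimensional normed space has a $\xi$-net of size at most $(1+2r/\xi)^k$. So a net for $f_3$ costs $O(N\log N)=o(\Lambda)$ bits.

*4) Small entries of the Green function.* Let $f_4=\bar S-S_w$. Write $\hat G_u$ for row $u$ of $\hat G$, and $\hat G'_u$ for that row with the entries outside $I(u)$ set to zero. The row-sum bound gives $|\hat G_u|^2\le B$ and $|\hat G_u-\hat G'_u|^2\le\gamma B$.

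By (5) and (11), for remote $q$,
$$f_4(q)=\langle\hat z,T_q\rangle,\qquad T_q=\omega_q\big(\hat G_u\otimes\hat G_v-\hat G'_u\otimes\hat G'_v\big),\qquad|T_q|\le4B\sqrt\gamma=4\tau^2.$$
For other reads $f_4=0$. Apply Lemma 17(b), taking the standard basis as the $M_e$ and $\mu=2N$. By (8), the net costs at most $(16\tau\log(2/\tau)+o(1))\Lambda$ bits.

This establishes (9). Assign each network a point of each of the four nets, and let a class consist of the networks with the same four points. The number of classes is as claimed. If two members of a class satisfy the hypothesis on signals, then for every $q$,
$$|F_w(q)-F_{w'}(q)|\le8\tau\epsilon+(1-9\tau)\epsilon=(1-\tau)\epsilon.$$
Both values are at least $1/(1+\eta)\ge1-\tau$, so their ratio is at most $1+\epsilon$. ∎

## Appendix C: Proof of Lemma 16

We first bound $M=\mathbf A-\mathbf J/k$ on indicator vectors and then pass to all vectors. The second step is a weak form of an argument of Bilu and Linial [22]. Put $\zeta=d^{-1/3}$.

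Let $S$ be a nonempty set of rows and $T$ a nonempty set of columns. The count $1_S^\top\mathbf A1_T$ is a sum of independent hypergeometric variables, with total mean $\mu=|S||T|/k$. A hypergeometric moment generating function is at most that of the corresponding binomial [21, Thm. 4]. Chernoff's bounds therefore give
$$\Pr\big(|1_S^\top M1_T|\ge t\big)\le2\exp\big(-\tfrac t2\ln(1+t/\mu)\big).$$

Set $m=|S|+|T|$, $t=\zeta dm$, and $y=dk/m\ge1$. Then $t/\mu\ge\zeta y$, and
$$\ln(1+\zeta y)\ge\zeta\ln(1+y)\ge(\zeta/2)\ln(\mathrm ey).$$
The probability is thus at most $2(\mathrm ey)^{-\zeta^2dm/4}$. There are at most $\binom{dk}m\le(\mathrm ey)^m$ pairs of total size $m$. Since $\zeta^2d\to\infty$, with probability tending to 1,
$$|1_S^\top M1_T|\le\zeta d(|S|+|T|)\qquad\text{for all }S,T.\tag{12}$$
The absolute row and column sums of $M$ are at most $2d$, so we also have
$$|1_S^\top M1_T|\le2d\min(|S|,|T|).\tag{13}$$

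For nonnegative vectors $f$ and $f'$, let $S_s=\{i:f_i>s\}$ and $T_t=\{j:f'_j>t\}$. Then
$$f^\top Mf'=\int_0^\infty\!\!\int_0^\infty1_{S_s}^\top M1_{T_t}\,ds\,dt,\qquad\int_0^\infty2s|S_s|\,ds=|f|^2.$$
Use (13) where $t\le\sqrt\zeta s$ or $s\le\sqrt\zeta t$, and (12) elsewhere. This gives
$$|f^\top Mf'|\le\tfrac32\sqrt\zeta\,d\,(|f|^2+|f'|^2).$$
Splitting arbitrary unit vectors into positive and negative parts yields $\|M\|\le6\sqrt\zeta\,d=6d^{5/6}$. ∎
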